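# The Sharp Over-Relaxation Threshold of Fast Proximal Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** FISTA and OISTA are the cases $\eta=1$ and $\eta=2$ of a one-parameter family of fast proximal gradient methods. Helou, Zibetti and Herman showed that values $\eta>1$ may be used as long as they pass a test at every iteration. We determine how large a constant $\eta$ can be when no test is made. There is a critical value $\eta^*$, given by an explicit integral equation on $[0,1]$, with $5/4<\eta^*\le 4/3$. For $\eta<\eta^*$ the method has a dimension-free $O(1/k^2)$ rate on all composite convex problems. For $\eta>\eta^*$ its objective values grow exponentially on some finite-dimensional problem. If the smooth term is quadratic, as in least squares reconstruction, every $\eta\le2$ is safe.

**Mathematics Subject Classification** 65K05, 90C25, 93D10

## 1 Introduction

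We study over-relaxed fast proximal gradient methods for the problem
$$\min\ \Psi(x):=f(x)+\phi(x).\tag{1}$$
Throughout, $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, $\phi$ is proper, closed and convex, and $\Psi$ has a minimizer $x^*$.

The method FPGM of [1] adds to FISTA a term weighted by $\eta_k-1$, and its error bound improves by the factor $\eta_k$. The admissible $\eta_k$ is computed at run time from function values. This raises a question: how much over-relaxation is always safe, with no such computation? The known guarantee is $\eta\le1$, while $\eta=2$ is safe if either term of (1) is absent. We show that the answer is neither of these numbers, and we identify it.

The rest of this section sets up the iteration. Section 2 reviews related work and Section 3 states the results. Section 4 studies the integral equation that defines the threshold. Convergence is proved in Section 5 and divergence in Section 6. Section 7 lists what remains open.

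### 1.1 Proximal Gradient Steps

Let
$$P_L(y):=\arg\min_x\Big\{\phi(x)+\tfrac L2\big\|x-y+\tfrac1L\nabla f(y)\big\|^2\Big\}.$$
In the proofs we scale so that $L=1$. For $x_k=P_1(y_k)$, put
$$g_k=\nabla f(y_k),\quad p_k=y_k-g_k,\quad s_k=p_k-x_k\in\partial\phi(x_k),\quad G_k=g_k+s_k,$$
and $\phi_k=\phi(x_k)$, $\psi_k=f(y_k)-\frac12\|g_k\|^2$. Then
$$\phi_j\ge\phi_k+\langle s_k,x_j-x_k\rangle,\qquad \psi_j\ge\psi_k+\langle g_k,p_j-p_k\rangle.\tag{2}$$
The second inequality is a rearrangement of the standard bound $f(y_j)\ge f(y_k)+\langle g_k,y_j-y_k\rangle+\frac12\|g_j-g_k\|^2$. The descent lemma gives
$$\Psi(x_k)\le\phi_k+\psi_k+\tfrac12\|s_k\|^2.\tag{3}$$

Moving a linear function from $f$ to $\phi$ does not change $P_1$. We may therefore assume that $x^*=0$ minimizes both $f$ and $\phi$, with value $0$. Then (2) also holds for an extra index $*$ whose data all vanish. In particular $\phi_k,\psi_k\ge0$.

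### 1.2 Over-Relaxed Methods

Fix $\eta\in[1,2]$ and write $\delta=\eta-1$. Starting from $y_1=x_0$ and $t_1=1$, the method is
$$\begin{aligned}x_k&=P_L(y_k),\qquad t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\\ y_{k+1}&=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1})+\delta\frac{t_k}{t_{k+1}}(x_k-y_k).\end{aligned}\tag{4}$$

Set $t_k=0$ for $k\le0$ and $w_k=t_k^2$. Then $w_k-w_{k-1}=t_k$ and $0\le t_k-t_{k-1}\le1$, and $t_k\ge(k+1)/2$ for $k\ge1$. With
$$H_k=t_kG_k,\qquad u_k=t_{k+1}y_{k+1}-(t_{k+1}-1)x_k,\qquad v_k=u_{k-1}-H_k,$$
the iteration gives
$$u_0=x_0,\qquad u_k=u_{k-1}-\eta H_k,\qquad w_kx_k-w_{k-1}x_{k-1}=t_kv_k,\tag{5}$$
and hence
$$\langle H_k,v_k\rangle=\frac{\|u_{k-1}\|^2-\|u_k\|^2}{2\eta}-\frac{1-\delta}2\|H_k\|^2.\tag{6}$$

## 2 Literature Review

For $\eta=1$, iteration (4) is FISTA [2]. Yamagishi and Yamada [3] analyzed a relaxed version with parameters in $(0,1]$. Larger parameters were admitted in [4] and [1] under conditions checked along the run. For constant parameters, the bound of [1] reads
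$$\Psi(x_k)-\Psi(x^*)\le\frac{2L\|x_0-x^*\|^2}{\eta(k+1)^2}.\tag{7}$$

For $\eta=2$, iteration (4) is OISTA, which Kim and Fessler [5] tested on image restoration. It reduces to the Optimized Gradient Method [6] when $\phi=0$, and to Güler's second method [7] when $f=0$. In their computer-assisted study, Taylor, Hendrickx and Glineur [8, Section 4.3] report that it does not converge in the worst case. Later work changed the algorithm instead: POGM [8, 9] and the exactly optimal OptISTA [10] vary the proximal step size. We know of no published unconditional result, positive or negative, for (4) with $1<\eta<2$.

Our tools have several sources. The convergence proof uses Zames–Falb multipliers [11], which Lessard, Recht and Packard [12] applied to optimization methods. Kharitenko and Scherer [13] proved that such multipliers give an exact test in unbounded dimension, for a stable time-invariant system with one nonlinearity. Counterexamples built on roots of unity appear there and in [14]. For the heavy-ball method, Pasechnyuk-Vilensky and Takáč [15] give an exact criterion based on inequalities at all lags, and use an extra coordinate to meet the initial condition, as we do. Reading a density from a quadratic equation for its Stieltjes transform is familiar from random matrix theory.

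Those results do not cover (4), which has two nonlinearities, time-varying coefficients and a double pole at $1$ in its limiting recursion. The main new step here is to solve the infinite-dimensional multiplier problem. A single scalar function yields both multipliers and also the matching counterexample.

## 3 The Threshold

For $\delta\in[0,1]$ and a nonnegative $U\in C[0,1]$, define
$$\Omega(z)=2U(z)+(1-z)U(z)^2,\qquad Z(z)=\delta-z+(z+\delta)\Omega(z).$$
Let $\varrho(\delta,Z,\tau)=0$ for $Z\le0$, and for $Z>0$ let
$$\varrho(\delta,Z,\tau)=\frac1{\pi\,\big(1+\delta\tau+(1-\tau)Z\big)}\sqrt{\frac{Z(Z+1+\tau)}{\tau(1+\delta\tau)}}.$$
The integral equation is
$$U(z)=(\mathcal A_\delta U)(z):=\int_0^1\frac{1-\tau}{1-\tau z}\,\varrho\big(\delta,Z(\tau),\tau\big)\,d\tau.\tag{8}$$
We call a solution *subcritical* if $Z(1)=\eta(1+2U(1))-2$ is negative, and we set
$$\eta^*:=\sup\{\eta\in[1,2]:\ \text{(8) has a subcritical solution}\}.$$

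**Theorem 1.** *We have $5/4<\eta^*\le4/3$, and the following hold.*

*(i) If $1\le\eta<\eta^*$, there is a constant $C_\eta$, depending only on $\eta$, such that every run of (4) on every problem (1) satisfies*
$$\Psi(x_k)-\Psi(x^*)\le\frac{C_\eta L\|x_0-x^*\|^2}{(k+1)^2}\qquad(k\ge1).$$

*(ii) If $\eta^*<\eta\le2$, there are a problem (1) with real-valued $\phi$, a starting point, and numbers $\epsilon>0$, $\lambda>1$ such that $\Psi(x_k)-\Psi(x^*)\ge\epsilon\lambda^{2k}$ for all $k\ge1$.*

Backtracking does not prevent (ii), since it is never triggered when it starts from a valid Lipschitz constant.

We will see that $\mathcal A_\delta$ is order preserving. Thus (8) has a subcritical solution exactly when the increasing iterates $0,\mathcal A_\delta0,\mathcal A_\delta^20,\dots$ keep $Z(1)$ below a negative constant. A rough four-node quadrature of this iteration suggests $\eta^*\approx1.286$. That figure is not proved and is not used.

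OISTA nevertheless works well in image reconstruction. The next result explains this for least squares models. It combines Güler's argument [7] with the known fact that, for quadratic $f$, the map $P_L$ is a proximal point step in another metric (see, e.g., [16]).

**Proposition 1.** *If $f$ is quadratic, then (7) holds for every $\eta\in[1,2]$.*

*Proof.* Let $B=I-\nabla^2f\succeq0$. Then $BG_k=\nabla f(x_k)+s_k\in\partial\Psi(x_k)$. By convexity and (5),
$$w_k\Psi(x_k)-w_{k-1}\Psi(x_{k-1})\le\langle BH_k,v_k\rangle,$$
where the second term on the left is absent for $k=1$. Apply (6) in the semi-inner product defined by $B$ and sum. This gives $w_k\Psi(x_k)\le\|x_0\|^2/(2\eta)$. ∎

## 4 Analysis of the Integral Equation

### 4.1 Preliminary Lemmas

Let $\overline{\mathbb D}$ be the closed unit disk and $\mathbb T$ its boundary, with points $z=e^{i\omega}$. Write
$$q=1/z,\qquad\zeta=z+\delta,\qquad\Delta=(1-z)(1-q),\qquad\tilde\Theta(z)=\Theta(1/z).$$
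Our functions have real coefficients, so $\tilde\Theta=\bar\Theta$ on $\mathbb T$.

Let $\mathcal S$ be the class of functions $\int d\mu(\tau)/(1-\tau z)$, where $\mu\ge0$ is finite with compact support in $[0,1)$. Subcritical solutions lie in $\mathcal S$, because $\varrho$ vanishes near $\tau=1$. For $U\in\mathcal S$ and $\delta\in[0,1]$, define
$$N=1+(1-z)U,\qquad W=Z+1+z=\eta+\zeta\Omega,$$
$$\alpha=1+\delta z+(1-z)Z=\zeta N^2+(1-z)^2.$$
On $\mathbb T$, define also
$$\ell=\frac{N\tilde N-1}\Delta,\qquad F=1+U+\tilde U,\qquad K=|zU+\tilde U|^2,\qquad V=q\zeta N^2,$$
$$M=\tilde N-q\zeta\ell N,\qquad T=(1-\delta)|N|^2-2\operatorname{Re}\big[(1+\delta z)U\tilde N\big],$$
$$c=|\zeta|^2\ell^2-2\eta\ell+\delta F^2+K.$$
The singularity of $\ell$ at $z=1$ is removable. The sign of $c$ will separate convergence from divergence.

**Lemma 1.** *On $\mathbb T$:*

*(a) $|M|^2-FT=|N|^2c$;*

*(b) $|W|^2-|\zeta|^2F^2=\Delta c$;*

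*(c) $z(1+\delta z)M^2+ZW=\alpha c$;*

*(d) $\zeta NF-W=(1-z)(\zeta\ell-1)$.*

*Proof.* The definitions give
$$N-z\tilde N=(1-z)F,\quad N-\tilde N=(q-1)(zU+\tilde U),\quad V-\zeta-\Delta=(q-1)W.\tag{9}$$
Taking squared moduli in the first two yields $2\operatorname{Re}V=2\eta|N|^2-\Delta(\delta F^2+K)$. Therefore
$$\Delta^2c=|\zeta|^2(|N|^2-1)^2-2\Delta(\operatorname{Re}V-\eta).\tag{10}$$

(a) From $N+zU=1+U$ and $N-U=1-zU$ we get $T=1-2\operatorname{Re}(zU)-\delta F$. Expanding gives $FT=|N|^2-K-\delta F^2$. Subtract this from $|M|^2=|N|^2(1+|\zeta|^2\ell^2)-2\ell\operatorname{Re}V$ and insert the formula for $\operatorname{Re}V$.

(b) By (9),
$$\Delta|W|^2=|\zeta|^2|N|^4-2\operatorname{Re}[V(\bar\zeta+\Delta)]+|\zeta|^2+2\eta\Delta,$$
$$\Delta|\zeta|^2F^2=2|\zeta|^2|N|^2-2\operatorname{Re}(\bar\zeta V).$$
The difference is (10).

(c) Let $X=\zeta(N\tilde N-1)^2+(1-z)^2\tilde N^2$. Multiplying (10) by $z^2$ gives
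$$(1-z)^4c=z(1+\delta z)X+(1-z)^2(\zeta N^2-2\eta z).$$
The two-squares identity gives $\alpha X=(1-z)^4M^2+\zeta(1-z)^2$. Multiply the display by $\alpha$ and use
$$z(1+\delta z)\zeta+\alpha(\zeta N^2-2\eta z)=(\alpha-1-\delta z)(\alpha-z\zeta)=(1-z)^2ZW.$$

(d) This follows from $NF-\Omega=1-zU+N\tilde U=1+(1-z)\ell$. ∎

**Lemma 2.** *Let $U\in\mathcal S$ with $\theta:=U(1)\le1/2$.*

*(a) On $\overline{\mathbb D}$, $\operatorname{Re}N\ge1$ and $|N|\le1+2\theta$. For $0\le\omega\le\pi$, $-\theta\sin\omega\le\arg N\le0$.*

*(b) On $\mathbb T$, $F\ge1$ and $0\le\ell\le\ell(1)=\theta+\theta^2+2U'(1)$, with $\ell>0$ if $U\ne0$.*

*(c) For fixed $U$, $\partial c/\partial\delta\ge1/4$.*

*(d) We have $N=N_0-\sum_{j\ge1}N_jz^j$ and $1/N=\sum_{j\ge0}r_jz^j$, where $(N_j)_{j\ge1}$ and $(r_j)_{j\ge0}$ are nonnegative, nonincreasing and exponentially decaying. Moreover $N_0-\sum_{j\ge1}N_j=1$ and $\sum_{j\ge1} jN_j=\theta$.*

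*Proof.* (a) The function $(1-z)/(1-\tau z)$ has nonnegative real part and modulus at most $2$. On $\mathbb T$ its imaginary part is $-(1-\tau)\sin\omega/|1-\tau z|^2$. Integrate against $\mu$.

(b) We have $\operatorname{Re}U\ge0$. If $U\neq0$, then $\operatorname{Re}N>1$ for $z\ne1$. Also $\ell=|U|^2+2\operatorname{Re}[U/(1-q)]$ has nonnegative Fourier coefficients, because $2\operatorname{Re}[z^j/(1-q)]=\sum_{|l|\le j}z^l$.

(c) Each number $\xi=(1-\tau)/(1-\tau z)$ satisfies $|\xi|^2\le\operatorname{Re}\xi$. By Cauchy–Schwarz, $|U|^2\le\theta\operatorname{Re}U$. Since $\Omega=(N^2-1)/(1-z)=U(1+N)$,
$$\Delta\ell^2\le|\Omega|^2\le9|U|^2\le\tfrac92\operatorname{Re}U.$$
Consequently
$$\partial_\delta c=F^2-\Delta\ell^2+2\eta\ell^2-2\ell\ge1-\tfrac12\operatorname{Re}U-\tfrac12\ge\tfrac14.$$

(d) We have $N_j=\int\tau^{j-1}(1-\tau)\,d\mu$, $N(1)=1$ and $N'(1)=-\theta$. The coefficients $1+\int\tau^jd\mu$ of $N/(1-z)$ are positive and log-convex. Kaluza's theorem [17] states that the reciprocal of such a series has nonpositive coefficients after the constant term. Hence $r_j\le r_{j-1}$. By (a), $1/N$ is holomorphic near $\overline{\mathbb D}$, so $r_j\to0$ exponentially. ∎

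We will use the following fact twice.

**(F)** If $\Theta$ is real-analytic and zero-free on $\mathbb T$ with winding number $0$, there is a continuous $\nu>0$ such that $\nu\Theta$ extends to a zero-free holomorphic function near $\overline{\mathbb D}$.

To see this, exponentiate the holomorphic function whose imaginary part on $\mathbb T$ is $\arg\Theta$. This preserves real coefficients.

### 4.2 Regular Solutions

Call $(\delta,U)$ *regular* if $U$ is a subcritical solution of (8), $\Omega\in\mathcal S$, $c\equiv0$, and $M(1)=1-\eta\ell(1)\ge0$. The pair $(0,0)$ is regular. Every subcritical solution has $\delta<1$ and $\theta<1/2$.

**Lemma 3.** *Let solutions $(\delta_j,U_j)$ of (8) converge, uniformly on $[0,1]$, to a subcritical solution. If all of them are regular, so is the limit. If the limit is regular, so is every $(\delta_j,U_j)$ with $j$ large and $\delta_j>0$.*

*Proof.* The densities in (8) converge in $L^1$ and eventually vanish on a common neighborhood of $1$. So $U_j$ converges uniformly on a disk of radius greater than $1$. The first claim follows, using weak compactness of the measures representing $\Omega_j$.

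Now let the limit be regular. For that pair, $Z+z=\delta+\zeta\Omega$ has nonnegative coefficients whose sum is $Z(1)+1<1$. Thus $|Z+z|<1$ on $\overline{\mathbb D}$, and the same holds for large $j$. On $\mathbb T$ define
$$R=\frac{\sqrt{1-q(Z+z)}\,\sqrt{1+Z+z}}{\sqrt{1+\delta z}},\qquad\text{so that}\qquad R^2=-\frac{ZW}{z(1+\delta z)}.$$
All three radicands have positive real part, so $R$ has no zeros and has winding number $0$. For the limit pair, Lemma 1(c) and $M(1)\ge0$ give $M=R$. Hence for large $j$ the function $(1+\delta z)(M+R)$ is zero-free with winding number $0$. Fix such a $j$ with $\delta_j>0$ and drop the index.

By Rouché's theorem, $Z$ has exactly one zero $z_0$ in $\overline{\mathbb D}$, and $W$ has none. Since $Z(0)>0>Z(1)$, we have $0<z_0<1$. Thus $R=\sqrt{1-z_0/z}\,R_1$, where $R_1$ is holomorphic near $\overline{\mathbb D}$ and positive on $[0,1]$.

Next, $\alpha$ has no zeros in $\overline{\mathbb D}$. Indeed, by Lemma 2(a), the function $q\alpha=(1+\delta q)N^2-\Delta$ is positive at $\omega=0$, lies in the lower half-plane for $0<\omega<\pi$, and is negative at $\omega=\pi$. So its winding number is $-1$.

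Consider
$$\frac{(1-z)^2(M-R)}\alpha=\tilde N-\frac{\zeta N+(1-z)^2R}\alpha.\tag{11}$$
By (8),
$$\tilde N(z)=1-(1-z)\int_0^{z_0}\frac{(1-\tau)\varrho}{z-\tau}\,d\tau.$$
On the upper side of $(0,z_0)$, both terms on the right of (11) have imaginary part $\pi(1-\tau)^2\varrho=(1-\tau)^2|R|/\alpha$. Their jumps therefore cancel. The endpoint singularities are at most of inverse square root size, hence removable. So $(M-R)/\alpha$ is holomorphic near $\overline{\mathbb D}$.

By Lemma 1(c),
$$c=z\cdot\frac{M-R}\alpha\cdot(1+\delta z)(M+R).$$
By (F), some positive multiple $\nu c$ extends holomorphically and vanishes at $0$. It is real on $\mathbb T$, so it is identically zero. Thus $c\equiv0$, $M=R$ and $M(1)>0$.

Finally, $q\tilde\Omega=(1-\tilde N^2)/(1-z)$ is holomorphic off $[0,z_0]$ and vanishes at infinity. We now know that $\tilde N=(\zeta N+(1-z)^2R)/\alpha$. Hence $q\tilde\Omega$ has nonpositive imaginary part on the upper side of the cut, is bounded near $z_0$, and equals $m_0/z+O(|z|^{-1/2})$ near $0$ with $m_0>0$. Cauchy's formula gives $q\tilde\Omega=\int d\mu'(\tau)/(z-\tau)$ for a measure $\mu'\ge0$ on $[0,z_0]$. That is, $\Omega\in\mathcal S$. ∎

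Regularity can now be propagated from $(0,0)$. We use Browder's theorem [18]: if $\mathcal K$ is a nonempty compact convex subset of a Banach space and $\Phi:[0,\delta_1]\times\mathcal K\to\mathcal K$ is continuous, then some connected set of pairs with $\Phi(\delta,U)=U$ meets both $\delta=0$ and $\delta=\delta_1$.

**Proposition 2.** *(a) If (8) has a subcritical solution for $\delta_1$, then there is a regular pair $(\delta_1,U)$.*

*(b) There are $\delta_c>1/4$ and regular pairs $(\delta_j,U_j)$ with $\delta_j\to\delta_c$ and $\ell_j(1)\to1/(1+\delta_c)$.*

*Proof.* For $Z>0$ and $\alpha=1+\delta\tau+(1-\tau)Z\ge(1-\tau)(Z+1+\tau)$, differentiation gives
$$2\alpha\,\partial_Z\log\varrho\ge\frac1Z,\qquad 2\alpha\,\partial_\delta\log\varrho\ge-\tau\big(3+(1-\tau)Z\big).$$
So $\mathcal A_\delta$ is order preserving. Also, if $Z\le1$ varies with $\delta$, then
$$\varrho\text{ is nondecreasing in }\delta\quad\text{whenever}\quad dZ/d\delta\ge\min\{4\tau,3\}\,Z.\tag{12}$$

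Let $\Phi(\delta,U)$ be $\mathcal A_\delta U$ with $Z$ replaced by $\min\{Z,2\delta\}$. Its densities are bounded by a constant times $\tau^{-1/2}$. Hence $\Phi$ is continuous and, by Arzelà–Ascoli, takes values in a compact convex set $\mathcal K$ of nonnegative functions. Also $\Phi(0,\cdot)=0$.

The truncation is inactive when $\Omega\le1$ on $[0,1]$, and regular pairs satisfy $\Omega\le2\theta<1$ there. Lemma 3 therefore shows two things. Regular pairs are relatively open among the fixed points of $\Phi$, and a limit of regular pairs is regular unless it has $Z(1)=0$.

Below we write $\kappa=2\delta/\eta$. Note that $Z(1)=\eta(2\theta-1+\kappa)$ and $\delta-\tau+(\tau+\delta)(1-\kappa)=\kappa(1-\tau)$.

(a) Let $\bar U$ be a subcritical solution for $\delta_1$. Since $\bar U\le\theta$ and $2\theta<1-\kappa$,
$$Z(\tau)\le(\kappa+\eta\theta^2)(1-\tau)\le1-\tau.$$
Keep $\bar U$ fixed and let $\delta\le\delta_1$ vary. Then $dZ/d\delta\ge1\ge4\tau Z$, so (12) gives $\mathcal A_\delta\bar U\le\bar U$. Hence $\Phi(\delta,\cdot)$ preserves $\{U\in\mathcal K:U\le\bar U\}$, and all its fixed points there have $Z(1)<0$. The connected set given by Browder's theorem contains $(0,0)$, so it consists of regular pairs.

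(b) Apply Browder's theorem on $[0,1]\times\mathcal K$. No pair with $\delta=1$ is regular. So some regular pairs converge to a solution $(\delta_c,U)$ with $Z(1)=0$. Lemma 1(c) at $z=1$ gives $M_j(1)\to0$, which is the claim on $\ell_j(1)$.

The limit satisfies $\Omega\le2\theta=1-\kappa$, hence $Z\le\kappa(1-\tau)$. Suppose $\delta_c\le1/4$. Then $\theta\ge3/10$. Since $d\log\kappa/d\delta=1/(\delta\eta)>3$ on $(0,1/4]$, (8) and (12) give
$$\theta\le\int_0^1\varrho\big(\tfrac14,\tfrac25(1-\tau),\tau\big)\,d\tau=\frac{\sqrt{0.4}}\pi\int_0^1\sqrt{\frac{1-\tau}\tau}\;\frac{\sqrt{(1.4+0.6\tau)/(1+0.25\tau)}}{1.4-0.55\tau+0.4\tau^2}\,d\tau.$$
The numerator of the last fraction is at most
$$\sqrt{1.4+0.25\tau}\le1.185+0.106\tau\le(0.85+0.39\tau)(1.4-0.55\tau+0.4\tau^2).$$
The last inequality holds because the difference is $0.005-0.0275\tau+0.1255\tau^2+0.156\tau^3$, whose quadratic part has negative discriminant. Thus $\theta\le\sqrt{0.4}\,(0.85/2+0.39/8)<0.2997$, a contradiction. ∎

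## 5 Convergence Analysis

We combine the two families of inequalities (2) using the multipliers $(1-q)N$ and $(1-q)/\tilde N$.

**Theorem 2.** *Suppose that some $U\in\mathcal S$ with $U(1)\le1/2$ has $c<0$ on $\mathbb T$. Then the bound of Theorem 1(i) holds for this $\eta$.*

*Proof.* Sequences are indexed by $\mathbb Z$, with $g_k=s_k=0$ for $k\le0$. The symbol $z$ acts as the forward shift, and $D=1-q$. The letters $t$ and $w$ denote multiplication by $t_k$ and $w_k$. Inner products and norms of sequences are those of $\ell^2$. Constants $C$ depend only on $\delta$ and $U$.

Fix $m\ge1$. For $k>m$, redefine $g_k=0$ and choose $s_k$ so that $(\tilde Ns)_k=0$. Extend $G=g+s$, $H=tG$, $u_k=u_{k-1}-\eta H_k$ and $v_k=u_{k-1}-H_k$ accordingly. Then $s$ decays exponentially and $u_k$ has a limit $u_\infty$. Put
$$\Sigma=\langle\tilde Ns,tv\rangle+\big\langle g,\tilde N^{-1}\big(tv+D(ws)\big)\big\rangle.$$
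Only indices up to $m$ enter, because $\tilde N$ and $\tilde N^{-1}$ use only past terms. For those indices (5) gives $tv=D(wx)$ and $tv+D(ws)=D(wp)$.

*Step 1: lower bound.* The first term of $\Sigma$ is $\sum_{k,l=1}^m b_{kl}\langle s_k,x_l\rangle$, and Lemma 2(d) gives $b_{kl}\le0$ for $k\ne l$. Let $\phi_k^*=\langle s_k,x_k\rangle-\phi_k\ge0$. By (2), $\langle s_k,x_l\rangle\le\phi_k^*+\phi_l$, with equality for $k=l$. So the first term is at least
$$\sum_{k=1}^m\phi_k^*\Big(N_0t_k-\sum_{j=1}^{m-k}N_jt_{k+j}\Big)+\sum_{k=1}^m\Big(N_0-\sum_{j=1}^{k-1}N_j\Big)(w_k\phi_k-w_{k-1}\phi_{k-1}).$$
The first bracket is at least $t_k-\theta>0$. The second is nonincreasing in $k$ and at least $1$. By Abel summation, the total is at least $w_m\phi_m$.

For the second term, write $D\tilde N^{-1}=\sum_{j\ge1}\beta_j(1-q^j)$, where $\beta_j=r_{j-1}-r_j\ge0$ and $\sum\beta_j=r_0>0$. For $l<k$, (2) gives $\langle g_k,w_kp_k-w_lp_l\rangle\ge w_k\psi_k-w_l\psi_l$. Summing,
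$$\Sigma\ge w_m\phi_m+r_0w_m\psi_m.\tag{13}$$

*Step 2: upper bound.* Let $h=tDs$ and $\Lambda=N^{-1}(\ell Ds-UG)$. Then $\tilde Ns+N^{-1}g=G+(1-z)\Lambda$. Taking adjoints,
$$\Sigma=\langle H,v\rangle+\langle\Lambda,D(tv)\rangle+\langle N^{-1}G,D(ws)\rangle-\sum_j\beta_j\langle s,(1-q^j)(ws)\rangle.\tag{14}$$
We insert (6) and the exact identities
$$D(tv)=(Dt)\,qu-(1+\delta q)(tH),\qquad D(ws)=th+t\,qs,$$
$$2\langle s,(1-q^j)(ws)\rangle=\|t(z+\dots+z^j)Ds\|^2+\sum_k(w_k-w_{k-j})\|s_k\|^2.$$
Here $w_k-w_{k-j}\ge t_k$. Define
$$E=\|H\|^2+\|h\|^2+\sum_kt_k\|s_k\|^2,\qquad E_0=\sum_{k\ge1}\Big(\|G_k\|^2+\|s_k\|^2+\frac{\|u_{k-1}\|^2}{w_k}\Big).$$

Since $|t_k-t_l|\le|k-l|$, every $\Theta=\sum\Theta_jz^j$ satisfies
$$\|t\Theta\xi-\Theta(t\xi)\|\le\Big(\sum_j|j\Theta_j|\Big)\|\xi\|.$$
All our symbols have exponentially decaying coefficients. So moving $t$ across them in (14) costs at most $C\sqrt{EE_0}$. By Cauchy–Schwarz, the terms containing $(Dt)\,qu$ and $t\,qs$ obey the same bound.

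By Parseval's identity, the parts of the four terms of (14) that are quadratic in $(H,h)$ are the means over $\mathbb T$ of
$$-\frac{1-\delta}2|\hat H|^2,\quad-\operatorname{Re}\frac{(1+\delta q)(\ell\hat h-U\hat H)^*\hat H}{\tilde N},\quad\operatorname{Re}\frac{\hat h^*\hat H}N,\quad-\frac{F|\hat h|^2}{2|N|^2}.$$
For the last one we used $\sum\beta_j|1-z^j|^2=2\operatorname{Re}(D/\tilde N)=\Delta F/|N|^2$. The four expressions add up to
$$-\frac{T|\hat H|^2-2\operatorname{Re}(M\hat h^*\hat H)+F|\hat h|^2}{2|N|^2}.$$
This form is uniformly negative definite, by Lemma 1(a), $F\ge1$ and $c<0$. So for some $\epsilon>0$,
$$\Sigma\le\frac{\|x_0\|^2-\|u_\infty\|^2}{2\eta}-\epsilon E+C\sqrt{EE_0}.$$
Together with (13), this gives
$$w_m(\phi_m+\psi_m)+\|u_\infty\|^2+E\le C(\|x_0\|^2+E_0).\tag{15}$$

*Step 3: the remainder.* The sequence $\sigma=\tilde Ns$ vanishes after $m$, and $\|tD\sigma\|\le C\sqrt E$. Thus $t_l\|\sigma_l\|\le C\sqrt{(m+1-l)E}$ for $1\le l\le m$. For $k\ge m$ we have $s_k=\sum_{l=1}^mr_{k-l}\sigma_l$ and $t_k\le(1+k-l)t_l$. Hence
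$$\sum_{k\ge m}t_k\|s_k\|\le C\sqrt E\sum_jr_j(1+j)^{5/2}\le C\sqrt E.$$
This bounds $t_m\|s_m\|$, and also $\|u_k-u_\infty\|$ for $k\ge m$. By (3) and (15),
$$w_m\Psi(x_m)+\sup_{k\ge m}\|u_k\|^2+E\le C(\|x_0\|^2+E_0).$$

The gradient and proximal steps are nonexpansive and fix $0$. So the data of the first $k_0$ iterations are bounded by a multiple of $\|x_0\|$ that depends only on $k_0$. For $m\ge k_0$ it follows that
$$E_0\le C_{k_0}\|x_0\|^2+\frac4{k_0}\Big(E+\sup_k\|u_k\|^2\Big).$$
Fixing $k_0$ large enough, we obtain
$$w_m\Psi(x_m)+\tfrac34\|u_m\|^2\le C\|x_0\|^2+\tfrac14\max_{k<m}\|u_k\|^2\qquad(m\ge k_0).$$
This inequality involves only the original run. Induction on $m$ bounds $\|u_m\|^2$, and then $w_m\Psi(x_m)$, by $C\|x_0\|^2$. For $m<k_0$, use $\Psi(x_m)\le\langle s_m,x_m\rangle+\langle g_m,p_m\rangle+\frac12\|s_m\|^2$. ∎

## 6 Divergence Analysis

### 6.1 From Certificates to Diverging Problems

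As $k\to\infty$, the update in (4) tends to
$$y_{k+1}=2x_k-x_{k-1}+\delta(x_k-y_k).$$
This recursion is solved by $x_k=z^k\hat x$ and $y_k=Y(z)x_k$, where $Y=1+\Delta/\zeta$.

A *certificate* is a pair of functions $a,b$, holomorphic near $\overline{\mathbb D}$ with real coefficients, with the following two properties.

1. $\operatorname{Re}a\ge0$ and $\operatorname{Re}b\ge0$ on $\mathbb T$, and $b(1)>a(1)$.
2. For each $z\in\mathbb T\setminus\{\pm1\}$ there are $\hat x,\hat s\in\mathbb C^2$ such that, with $\hat p=\hat x+\hat s$ and $\hat g=Y\hat x-\hat p$, we have $\hat s^*\hat x=za$ and $\hat p^*\hat g=b$.

Equivalently, property 2 asks for numbers $\nu=|\hat x|^2\ge0$ and $\sigma=|\hat s|^2\ge0$ with
$$\nu\sigma\ge|a|^2,\qquad b=\frac\Delta\zeta(\nu+za)-\overline{za}-\sigma.\tag{16}$$

**Theorem 3.** *If a certificate exists for $\delta\in(0,1]$, then the conclusion of Theorem 1(ii) holds for this $\eta$.*

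*Proof. Step 1: a cycle.* Let $m$ be odd, $\omega=2\pi/m$ and $\epsilon=\eta^2(b(1)-a(1))/2$. For each $m$th root of unity $z\ne1$, take a block $\mathbb C^2$ carrying the vectors of the certificate divided by $\sqrt{m\Delta}$. Add one block $\mathbb C$, with
$$z=e^{i\omega},\qquad\hat x=\frac{\sqrt\epsilon}{\omega^2},\qquad\hat s=\Big(\frac{\omega^2}{2\eta}+\frac{ia(1)\omega^3}{2\epsilon}\Big)\hat x,$$
and with $\hat p,\hat g$ defined as before. In every block let $(x_k,s_k,p_k,g_k)=z^k(\hat x,\hat s,\hat p,\hat g)$. View the direct sum as a real Euclidean space. The numbers
$$A_j=\langle s_k,x_k-x_{k-j}\rangle,\qquad B_j=\langle g_k,p_k-p_{k-j}\rangle$$
do not depend on $k$ and are $m$-periodic in $j$. We claim that, for large $m$, they are positive unless $m$ divides $j$.

The periodic function $\Gamma(l)=\frac1m\sum_{z\ne1}(1-\operatorname{Re}z^l)/\Delta$ equals $|l|(m-|l|)/(2m)$ for $|l|\le m$. It is $\frac12$-Lipschitz and tends to $|l|/2$ as $m\to\infty$. In terms of the Taylor coefficients of $a$ and $b$, the $\mathbb C^2$ blocks contribute
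$$\sum_la_l\big[\Gamma(l+1-j)-\Gamma(l+1)\big]\ \text{ to }A_j,\qquad\sum_lb_l\big[\Gamma(l+j)-\Gamma(l)\big]\ \text{ to }B_j.$$
These are $O(|j|)$ uniformly in $m$. For fixed $j$ they tend to
$$\sum_la_l(j-1-l)_+-\frac{a(1)j}2,\qquad\sum_lb_l(-j-l)_++\frac{b(1)j}2.$$
Both sums over $l$ are nonnegative, being integrals of $\operatorname{Re}a$ and $\operatorname{Re}b$ against Fejér kernels.

Since $\Delta/\zeta=\omega^2/\eta-i\omega^3/\eta^2+O(\omega^4)$, the extra block contributes
$$\frac{\epsilon(1-\cos j\omega)}{2\eta\omega^2}+\frac{a(1)\sin j\omega}{2\omega}\ \text{ to }A_j,$$
$$\frac{\epsilon(1-\cos j\omega)}{2\eta\omega^2}-\frac{b(1)\sin j\omega}{2\omega}+O(|j|\omega)\ \text{ to }B_j.$$
For fixed $j$, the limits of $A_j$ and $B_j$ are therefore at least $\epsilon j^2/(4\eta)$. For all $|j|\le m/2$, both numbers are at least $\epsilon j^2/(\eta\pi^2)-C|j|$. This proves the claim.

Fix such an $m$. The sequences $x_k$ and $p_k$ have mean zero, so averaging over $j$ also gives $\langle s_0,x_0\rangle>0$ and $\langle g_0,p_0\rangle>0$.

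*Step 2: growth.* Multiply $x_k,s_k,p_k$ by $\lambda^k$, where $\lambda>1$. In each block put $y_k^\circ=Y(\lambda z)x_k$ and $g_k^\circ=y_k^\circ-p_k$, so that the limiting recursion holds. For $\lambda$ close to $1$, the finitely many strict inequalities of Step 1 survive the replacement of $Y(z)$ by $Y(\lambda z)$.

Set $\phi_k=\frac12\langle s_k,x_k\rangle$ and $\psi_k=\frac12\langle g_k^\circ,p_k\rangle$. For $j\neq k$,
$$\phi_j-\phi_k-\langle s_k,x_j-x_k\rangle=\phi_0(\lambda^j-\lambda^k)^2+\lambda^{j+k}A_{k-j}\ge\epsilon'\lambda^{2\max\{j,k\}}$$
with $\epsilon'>0$. The same bound holds for $\psi,g^\circ,p$. It also holds when one index is $*$, with the maximum taken to be the other index.

*Step 3: the actual coefficients.* Keep $x_k$. Define $y_k$ by $y_1=x_0$ and the update in (4), and put $g_k=y_k-p_k$. Since $\delta\le1$,
$$\|y_{k+1}-y_{k+1}^\circ\|\le\|y_k-y_k^\circ\|+o(\lambda^k).$$
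So $g_k-g_k^\circ=o(\lambda^k)$, and only finitely many of the inequalities (2) can fail.

To repair them, add one real coordinate. On it, run the update (4) from $x_0=y_1=1$ with $p_k=ry_k$ and $x_k=rp_k$, where $0<r<1$. These are proximal steps for the quadratic $Q(\xi)=(1/r-1)\xi^2/2$, and we assign the values $\psi_k=Q(p_k)$, $\phi_k=Q(x_k)$. Here $y_k$ is a polynomial in $r^2$ of degree $k-1$. So for all but countably many $r$, the $y_k$ are distinct and nonzero, and (2) is strict for all $j\ne k$. Slacks add under direct sums. After scaling this coordinate by a large constant, (2) holds for all $j,k\in\{*,1,2,\dots\}$.

Now define, with suprema over these indices,
$$\phi(x)=\sup_k\{\phi_k+\langle s_k,x-x_k\rangle\},\qquad\psi(p)=\sup_k\{\psi_k+\langle g_k,p-p_k\rangle\}.$$
Both functions are finite. In the main coordinates the slopes are $O(\lambda^k)$ and the intercepts are negative of order $\lambda^{2k}$, while in the extra coordinate the affine pieces lie below $Q$. By (2), both functions are minimized at $0$ with value $0$, and $s_k\in\partial\phi(x_k)$, $g_k\in\partial\psi(p_k)$.

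Let $f(y)=\min_p\{\psi(p)+\frac12\|y-p\|^2\}$. This Moreau envelope is convex and nonnegative, vanishes at $0$, has $1$-Lipschitz gradient, and satisfies $y_k-\nabla f(y_k)=p_k$. Hence $P_1(y_k)=x_k$, so we have a run of (4). Its objective gap is at least $\phi(x_k)$, which is at least a positive multiple of $\lambda^{2k}$. ∎

### 6.2 Construction of Certificates

**Proposition 3.** *A certificate exists whenever $\min\{\delta_c,1/3\}<\delta\le1$.*

*Proof.* For $\delta>1/3$, take
$$a=1,\qquad b=1+\frac{3\delta-z}2,\qquad\nu=\frac{\eta^2+|\zeta|^2/2}\Delta,\qquad\sigma=\frac\Delta2.$$
The equation in (16) follows from $\eta^2+z\Delta=\zeta(2+\delta-z)$. Moreover $\nu\sigma\ge(3+2\delta+3\delta^2)/4>1$, $\operatorname{Re}b>0$ and $b(1)>1$.

Now let $\delta_c<\delta\le1/3$. By Proposition 2(b), there is a regular pair $(\delta_0,U)$ with
$$\frac14<\delta_0<\delta,\qquad\frac1\eta<\ell(1)\le\frac1{1+\delta_0}.$$
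Subcriticality gives $\theta\le3/10$. From now on, form all quantities from this $U$ and the larger parameter $\delta$. By Lemma 2(c), $c>0$ on $\mathbb T$.

The function $\zeta\ell-1$ is positive at $\omega=0$, lies in the upper half-plane for $0<\omega<\pi$, and is negative at $\omega=\pi$. Its winding number is $1$. Also $|W-\eta|\le\frac35\eta$. By (F), there is a continuous $\nu>0$ for which
$$a=\nu q(1-z)\frac{\zeta\ell-1}W$$
is holomorphic near $\overline{\mathbb D}$. Put $b_0=N^2a$. Then $a(1)=b_0(1)=0$.

Choose vectors with
$$|\hat x|^2=\nu,\qquad|\hat p|^2=|N|^2\nu,\qquad\hat p^*\hat x=\chi:=\frac{\nu\zeta NF}W.$$
By Lemma 1(b), this Gram matrix is positive definite for $z\ne1$. By Lemma 1(d), $\hat s^*\hat x=\chi-\nu=za$. From (9),
$$qN^2-Y=\frac{(q-1)W}\zeta,\qquad qN^2-|N|^2=(q-1)NF.$$
Hence $\hat p^*\hat g=Y\chi-|N|^2\nu=qN^2(\chi-\nu)=b_0$.

Next we check the real parts. For $0<\omega<\pi$, let $\gamma=\arg(\zeta\ell-1)-\omega/2<\pi$. Then
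$$\arg a=-\frac\pi2+\gamma-\arg W,\qquad\arg b_0=\arg a+2\arg N.$$
Here $\arg N\le0$, and $\arg W\ge0$ because $\Omega\in\mathcal S$. It thus suffices to prove
$$\gamma\ge\arg W+2|\arg N|.\tag{17}$$

By Lemma 2(b), $\zeta\ell-1=\ell\,(z-\xi)$ with $\xi=1/\ell-\delta\ge1+\delta_0-\delta\ge11/12$. Therefore
$$\gamma\ge\arg\big(z-\tfrac{11}{12}\big)-\frac\omega2=\arctan\Big(23\tan\frac\omega2\Big)\ge\arctan(11\omega)\ge\min\{4\omega,\tfrac54\}.$$
The last step uses concavity and $\arctan(55/16)>5/4$.

On the other side, $\operatorname{Re}W\ge1/2$. The coefficients of $W$ are nonnegative and $W'(1)\le2\theta+\eta\ell(1)\le5/3$, so $\operatorname{Im}W\le\frac53\omega$. With Lemma 2(a),
$$\arg W+2|\arg N|\le\min\{\tfrac{10}3\omega,\arcsin\tfrac35\}+\tfrac35\sin\omega\le\min\{4\omega,\tfrac54\}.$$
This proves (17).

It remains to achieve $b(1)>a(1)$. In (16), add $\epsilon|\zeta|^2/\Delta$ to $\nu$ and $\epsilon(\delta-\Delta)$ to $\sigma$. This changes $b_0$ into $b=b_0+\epsilon(2-z)$. Where $\Delta\le\delta$, both additions are nonnegative. On the arc $\Delta\ge\delta$ they are $O(\epsilon)$, and the original Gram matrix is uniformly positive definite. So $(a,b)$ is a certificate for small $\epsilon>0$. ∎

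*Proof of Theorem 1.* Write $\delta^*=\eta^*-1$. If $0\le\delta<\delta^*$, Proposition 2(a) gives a regular pair $(\delta_1,U)$ with $\delta_1>\delta$. By Lemma 2(c), this $U$ has $c<0$ at the parameter $\delta$. Theorem 2 proves (i).

By Proposition 3 and Theorem 3, exponential divergence occurs whenever $\min\{\delta_c,1/3\}<\delta\le1$. Comparing with (i) gives $\delta^*\le\min\{\delta_c,1/3\}$. Also $\delta_c\le\delta^*$, because regular pairs are subcritical. Hence $\delta^*=\delta_c\in(1/4,1/3]$, which proves (ii) and the bounds on $\eta^*$. ∎

## 7 Conclusions and Future Work

With step $1/L$, the run-time test of FPGM can be omitted for any constant $\eta<\eta^*$ without losing the $O(1/k^2)$ rate. This includes $\eta=5/4$. For $\eta>\eta^*$, and in particular for OISTA, omitting the test allows exponential divergence. That failure needs a nonquadratic smooth term, so it cannot occur in regularized least squares reconstruction with exact proximal steps.

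The single value $\eta=\eta^*$ is not settled here. The constant $C_\eta$ has not been optimized, and we do not know whether the constant $2/\eta$ of (7) holds throughout the convergent range. Finally, the dimension of our counterexample depends on $\eta$, so the threshold in a fixed dimension may be larger.
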